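# A MINMAX FRACTIONAL VARIATIONAL PROBLEM WITH ARBITRARY NORMS: MINIMAL PERIODS, DIMENSION, AND SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

The supremum of the ratios $\|\dot x(u)-\dot x(v)\|/\|x(u)-x(v)\|$ is minimized over nonconstant curves of period one in a real Banach space $X$. The optimal value $\Lambda(X)$ is the best constant in the inequality $TL\ge\Lambda(X)$, where $T$ is the period of a nonconstant orbit of an $L$-Lipschitz vector field defined on an open subset of $X$. It is known that $\Lambda(X)\ge6$ always, and that $\Lambda(X)\ge 2\pi$ in Hilbert spaces. Two duality models are used to prove that the infimum of $\Lambda(X)$ over all spaces of dimension $n\ge2$ exceeds $6$ by a quantity of exact order $n^{-3}$. It is also proved that a Banach space is superreflexive if and only if $\Lambda>6$ for each of its equivalent norms. Finally, the bound $2\pi$ is established for all normed planes and for all norms whose squares have Hessians pinched in the ratio $4$, and this ratio is shown to be optimal. The lower bounds apply in particular to fields defined on the whole space. The fields showing their sharpness are defined only near their orbits.

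2020 Mathematics Subject Classification: 49K35, 49N15, 90C32, 34C25, 46B07.

**1. Introduction.** This paper is concerned with the way in which the optimal value of the following variational problem depends on the norm:

(P)
$$\text{Minimize }\ \varphi(x)=\sup_{u,v\in\mathbb R}\frac{\|\dot x(u)-\dot x(v)\|}{\|x(u)-x(v)\|}\tag{1.1}$$
subject to
$$x\in C^1(\mathbb R;X),\qquad x(u+1)=x(u),\qquad x\text{ nonconstant}.\tag{1.2}$$

Here $X$ is a real Banach space with an arbitrary norm, and $0/0$ is read as $0$. We write $\mathbb F(X)$ for the set of $x$ satisfying (1.2) with $\varphi(x)<\infty$, and we put
$$\Lambda(X)=\inf_{x\in\mathbb F(X)}\varphi(x),\qquad \Lambda_n=\inf\{\Lambda(X):\dim X=n\},\tag{1.3}$$
with $\inf\emptyset=\infty$. The sequence $\Lambda_n$ is nonincreasing.

Variational problems whose objective is a maximum of ratios containing arbitrary norms were studied by Zalmai [11], who obtained duality models for finitely many ratios with convex numerators and concave denominators. In (P) there is a continuum of ratios and the denominators are convex, so the theorems of [11] do not apply. We retain two of its devices. One is to bound a maximum of ratios by a ratio of weighted sums [11, Lemma 3.3]. The other is to describe a norm by the functionals in its dual ball.

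Problem (P) is the *minimal period problem* for Lipschitz differential equations: $\Lambda(X)$ is the best constant in $TL\ge\Lambda(X)$ for nonconstant $T$-periodic solutions of $\dot x=f(x)$ with $f$ $L$-Lipschitz (Lemma 2.1). Yorke [10] found the value $2\pi$ for Euclidean spaces. Lasota and Yorke [6] extended it to Hilbert spaces and obtained the bound $4$ for all Banach spaces. The latter was raised to $4.5$ in [4] and to $6$ by Busenberg, Fisher, and Martelli [2], who also constructed a field on a closed curve in $L^1$ with $TL=6$ [3]. The bound $2\pi$ was asserted for all finite-dimensional norms in [12], but an error in that argument is pointed out in [8]. Computational bounds for individual equations are developed in [9].

The work closest to ours is that of Nieuwenhuis, Robinson, and Steinerberger [8]. They proved that each individual orbit in a strictly convex space satisfies $TL>6$, and they obtained uniform bounds greater than $6$ in $L^p$ for $1.43\le p\le3.35$. They asked whether $6$ can be attained in finite dimensions, whether some space has a best constant other than $6$ and $2\pi$, and which intrinsic property of a space governs the constant.

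Our first main result (Theorems 4.2 and 5.4) is that there are absolute constants $c,C>0$ with
$$6+\frac{c}{n^3}\le\Lambda_n\le6+\frac{C}{n^3},\qquad n\ge2.\tag{1.4}$$
Our second main result (Theorem 6.1) is that $X$ is superreflexive if and only if $\Lambda>6$ for every equivalent norm on $X$. The first two questions of [8] are answered along the way, in their original form for fields defined on the whole space (Corollaries 3.3 and 5.5).

The fields behind the upper bound in (1.4), the renorming in Theorem 6.1, and the example in Theorem 7.2 are defined on a neighborhood of the orbit. We do not claim that they extend to the whole space with the same Lipschitz constant.

The paper proceeds in the following order. Section 2 collects auxiliary results. Section 3 derives necessary conditions for a curve to have objective value near $6$. Sections 4 and 5 introduce two duality models, which give the lower and the upper bound in (1.4), respectively. Section 6 treats infinite-dimensional spaces. Section 7 discusses two special classes of norms for which Yorke's bound $2\pi$ persists.

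**2. Preliminaries.** Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line. We put $\mathbb T=\mathbb R/\mathbb Z$ and
$$\delta(r)=r(1-r),\qquad 0\le r\le1.$$
The arc of $\mathbb T$ from $v$ to $v+r$ is identified with the point $(v,r)$ of $\mathcal A=\mathbb T\times(0,1)$. This set carries Lebesgue measure, and $\delta$ is regarded as a function on it through the second coordinate. For $x\in\mathbb F(X)$, the derivative $\dot x$ is Lipschitz, and we write
$$d(v,r)=\|x(v+r)-x(v)\|.$$
We call $x$ *normalized* if $\int_{\mathcal A}d=\int_{\mathcal A}\delta=1/6$. This can be arranged by scaling, which does not change $\varphi(x)$.

**LEMMA 2.1.** *The number $\Lambda(X)$ is the infimum of $TL$ over nonconstant $T$-periodic solutions of $\dot x=f(x)$, where $f$ is $L$-Lipschitz on a subset of $X$. The infimum is unchanged if only smooth fields on open sets and smoothly embedded orbits are admitted.*

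**PROOF.** A solution of period $T$ becomes, after rescaling time, a curve with $\varphi\le TL$. Conversely, $x\in\mathbb F(X)$ defines the $\varphi(x)$-Lipschitz field $f(x(u))=\dot x(u)$ on its range.

For the second assertion, we may assume that $1$ is the least period of $x$. Gronwall's inequality shows that $x$ is injective on $\mathbb T$ and that $\dot x$ never vanishes. Hence $d/\delta$ has a positive lower bound. Translating an arc of length $r$ by $\tau$ changes its chord by $O(|\tau|\delta(r))$. Therefore mollification gives smooth embedded curves with objective value at most $\varphi(x)+o(1)$, and we may assume that $x$ is smooth.

Given $\eta>0$, a partition of unity yields a smooth map $\ell:\mathbb T\to X^*$ with $\ell(u)\dot x(u)=1$ and $\|\ell(u)\|\|\dot x(u)\|\le1+\eta$. Near the orbit, the equation $\ell(u)(y-x(u))=0$ defines a smooth function $u=u(y)$ extending the inverse of $x$. The retraction $\pi(y)=x(u(y))$ has derivative $\dot x\otimes\ell$ on the orbit. Thus $\|D\pi\|\le1+2\eta$ on the $2a$-neighborhood of the orbit, for some $a>0$.

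On a sufficiently thin neighborhood, $\pi$ is $(1+2\eta)$-Lipschitz. For points at distance at most $a$ this follows from the mean value theorem. For the others it follows because $\|\pi(y)-y\|$ is uniformly small. The field $\dot x(u(y))$ is therefore $(1+2\eta)\varphi(x)$-Lipschitz there. $\square$

A Banach space is *superreflexive* if every Banach space finitely representable in it is reflexive. This property is preserved by isomorphisms and by adding a finite-dimensional summand. We need the following characterization due to James; see also [1, Part 4].

**THEOREM 2.2** [5]. *For a Banach space $X$, the following are equivalent:*

*(a) $X$ is not superreflexive;*

*(b) there is $\theta>0$ such that, for every $k$, the unit ball contains $z_1,\dots,z_k$ with $\operatorname{dist}(\operatorname{conv}\{z_i:i\le l\},\operatorname{conv}\{z_i:i>l\})\ge\theta$ for $1\le l<k$;*

*(c) for every $k$, there are $z_1,\dots,z_k\in X$ and $f_1,\dots,f_k\in X^*$, all of norm at most one, with $f_i(z_j)=1/2$ for $i\le j$ and $f_i(z_j)=0$ for $i>j$.*

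Given $x\in\mathbb F(X)$, define a linear operator on Lipschitz functions $m:\mathbb T\to\mathbb R$ by
$$Sm=-\int_{\mathbb T}m'(y)\dot x(y)\,dy\in X.$$
We call $m$ *unimodal* if it is strictly decreasing on one arc and strictly increasing on the complementary arc. Its nontrivial superlevel sets are then arcs, that is, points of $\mathcal A$.

**LEMMA 2.3.** *If $m$ is Lipschitz and unimodal, then*
$$\|Sm\|\le\varphi(x)\int_{\min m}^{\max m}d(\{m>\lambda\})\,d\lambda.\tag{2.1}$$

**PROOF.** Let $f\in X^*$ have norm one, and put $g=f\circ\dot x$. Since $\int g'=0$, we have
$$f(Sm)=\int_{\mathbb T}(m-\min m)\,g'=\int_{\min m}^{\max m}\Big(\int_{\{m>\lambda\}}g'\Big)d\lambda.$$
The inner integral is an increment of $f\circ\dot x$, so it is at most $\varphi(x)\,d(\{m>\lambda\})$. $\square$

For $(s,t)\in\mathcal A$, let $m_{s,t}$ be the function on $\mathbb T$ that equals $1$ at $s$, equals $0$ at $s+t$, and is affine on the two arcs between these points. Then
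$$Sm_{s,t}=\frac{x(s+t)-x(s)}{\delta(t)},\qquad\{m_{s,t}>1-r\}=\{y:s-(1-t)r<y<s+tr\}.\tag{2.2}$$
In particular, the values of $m_{s,t}$ are uniformly distributed on $[0,1]$.

**3. Optimality conditions.** Define a positive operator $K$ on $L^1(\mathcal A)$ by
$$(K\rho)(s,t)=6\delta(t)\int_0^1\rho(s-(1-t)r,\,r)\,dr.$$
It preserves integrals and satisfies $K\delta=\delta$. From (2.1) and (2.2) we obtain
$$d\le\tfrac16\varphi(x)\,Kd.\tag{3.1}$$
Integration gives $\varphi(x)\ge6$; this is the argument of [2] in different notation. The next theorem shows that the argument is stable, with an error linear in the excess.

**THEOREM 3.1.** *If $x\in\mathbb F(X)$ is normalized and $\varphi(x)=6(1+\varepsilon)$, then*
$$\|d-\delta\|_{L^1(\mathcal A)}\le C\varepsilon.\tag{3.2}$$

**PROOF.** We verify Doeblin's condition for $K^8$. Let $(v_0,r_0)$ have probability density $\rho$. Let $r_1,\dots,r_8$ be independent of it and of each other, each with density $6\delta$. Then $K^8\rho$ is the density of $(v_8,r_8)$, where
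$$v_8=v_0+\sum_{i=0}^7(1-r_{i+1})r_i\pmod 1.$$

Condition on all variables except $r_3,r_5,r_7$, and suppose that $r_2,r_4,r_6,r_8\le1/4$. Then $v_8$ is a constant plus $\sum_{i=3,5,7}a_ir_i$, where $a_i=1-r_{i-1}-r_{i+1}\in[1/2,1]$. Each $a_ir_i$ has density at least $c$ on $[1/16,7/16]$. Three such intervals have total length $9/8$, so the sum has density at least $c$ on an interval of length one. It follows that
$$K^8\rho\ge c\,\delta(t)\,\mathbf 1_{\{t\le1/4\}}$$
for every probability density $\rho$. Splitting into positive and negative parts, we conclude that $\|K^8\rho\|_1\le(1-c)\|\rho\|_1$ whenever $\int\rho=0$.

Since $d$ and $Kd$ have the same integral, (3.1) gives $\|d-Kd\|_1=2\int(d-Kd)_+\le\varepsilon/3$. Taking $\rho=d-\delta$, we find
$$c\|\rho\|_1\le\|\rho-K^8\rho\|_1\le8\|d-Kd\|_1\le8\varepsilon/3.\qquad\square$$

**THEOREM 3.2.** *Let $x_j\in\mathbb F(X)$ be normalized, with $\varphi(x_j)\to6$. Let $f_{j,s}\in X^*$ have norm one and satisfy $f_{j,s}(\dot x_j(s))=\|\dot x_j(s)\|$. Then, uniformly for $|y-s|\le1$,*
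$$\|x_j(y)-x_j(s)\|\to\delta(|y-s|),\qquad f_{j,s}\big(\dot x_j(s)-\dot x_j(y)\big)\to6\delta(|y-s|).\tag{3.3}$$

**PROOF.** We may assume that $\varphi(x_j)\le7$. Put $M_j=\max d_j$. Since $\dot x_j$ has mean zero, $\|\dot x_j\|\le7M_j$. Thus $d_j$ is $CM_j$-Lipschitz, and $1/6=\int d_j\ge cM_j$. Hence the functions $d_j$ and $\dot x_j$ are uniformly Lipschitz, and the first limit follows from (3.2).

Since $\big|\|\dot x_j(s)\|-d_j(s,r)/r\big|\le Cr$, we also have $\|\dot x_j(s)\|\to1$ uniformly. The functions
$$r\mapsto\varphi(x_j)\,d_j(s,r)-f_{j,s}\big(\dot x_j(s)-\dot x_j(s+r)\big)$$
are nonnegative and uniformly Lipschitz on $[0,1]$. Their integrals equal $\varphi(x_j)\int_0^1d_j(s,r)\,dr-\|\dot x_j(s)\|$, which tends to zero uniformly in $s$. The functions therefore tend to zero uniformly. Periodicity and the symmetry of $\delta$ give the second limit. $\square$

**COROLLARY 3.3.** *If $\varphi(x)=6$, then $\dot x$ is Lipschitz and nowhere differentiable. Hence $TL=6$ is impossible in a space with the Radon–Nikodým property, and in particular in a finite-dimensional or reflexive space.*

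**PROOF.** Normalize $x$ and apply Theorem 3.2 to the constant sequence. It shows that $f_s\circ\dot x$ has a corner at $s$, for every $s$. In a space with the Radon–Nikodým property, Lipschitz curves are differentiable almost everywhere. $\square$

**4. Duality model I.** In (3.1), the function $m_{s,t}$ can be replaced by any unimodal function having the same image under $S$. For fixed $x\in\mathbb F(X)$, this suggests the following problem:

(DI) Maximize $\big(\int_{\mathcal A}d\big)\big/\big(\int_{\mathcal A}d\;d\mu\big)$ over measurable families of Lipschitz functions $\psi_{s,t}$, subject to
$$S\psi_{s,t}=0,\qquad\tilde m_{s,t}=m_{s,t}+\psi_{s,t}\ \text{ is unimodal},\tag{4.1}$$
where the measure $\mu$ on $\mathcal A$ is defined by
$$\int_{\mathcal A}\rho\;d\mu=\int_{\mathcal A}\delta(t)\int_{\min\tilde m_{s,t}}^{\max\tilde m_{s,t}}\rho(\{\tilde m_{s,t}>\lambda\})\,d\lambda\,ds\,dt.\tag{4.2}$$

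**THEOREM 4.1** (weak duality). *The objective value of every feasible solution of (DI) is at most $\varphi(x)$.*

**PROOF.** By (2.2) and (4.1), $d(s,t)=\delta(t)\|S\tilde m_{s,t}\|$. Apply Lemma 2.3 and integrate over $\mathcal A$. $\square$

The choice $\psi=0$ has value $6$. In finite dimensions, $S$ has a large kernel and a better choice is available.

**THEOREM 4.2.** *If $\dim X=n$, then $\Lambda(X)\ge6+cn^{-3}$.*

**PROOF.** Let $x\in\mathbb F(X)$ be normalized, with $\varphi(x)=6(1+\varepsilon)$. Let $\mathcal H$ be the $2n$-dimensional space of real trigonometric polynomials with frequencies $n<|k|\le2n$. Then $Z=\mathcal H\cap\ker S$ has dimension at least $n$. Let $P$ be the orthogonal projection of $L^2(\mathbb T)$ onto $Z$. For a small absolute constant $\kappa\in(0,1/16]$, set
$$\psi_{s,t}=-\kappa Pm_{s,t}\quad\text{if }\tfrac14\le t\le\tfrac34,\qquad\psi_{s,t}=0\quad\text{otherwise}.$$

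*Step 1: feasibility.* For $k\neq0$, the Fourier coefficients of $m_{s,t}$ satisfy
$$|\hat m_{s,t}(k)|=\frac{|\sin\pi kt|}{2\pi^2k^2\delta(t)}.\tag{4.3}$$
For $t\in[1/4,3/4]$, the projection of $m_{s,t}$ onto $\mathcal H$ therefore has $L^2$ norm at most $Cn^{-3/2}$, and its $s$-derivative has $L^2$ norm at most $Cn^{-1/2}$. Every $z\in\mathcal H$ satisfies $\|z\|_\infty\le Cn^{1/2}\|z\|_2$ and $\|z'\|_\infty\le Cn^{3/2}\|z\|_2$. We can thus fix $\kappa$, independently of $n$, so that
$$|\partial_y\psi_{s,t}(y)|\le\tfrac12,\qquad|\partial_s\psi_{s,t}(y)|\le\tfrac12.\tag{4.4}$$
Since $|m_{s,t}'|\ge1$, condition (4.1) holds.

*Step 2: $\mu$ has density at most $C$.* Fix $t\in[1/4,3/4]$, and let $v<s<u$ be the endpoints of $\{\tilde m_{s,t}>\lambda\}$, lifted to $\mathbb R$. Then
$$\lambda=1-\frac{u-s}{t}+\psi_{s,t}(u)=1-\frac{s-v}{1-t}+\psi_{s,t}(v),$$
and hence
$$s=(1-t)u+tv+\delta(t)\big[\psi_{s,t}(v)-\psi_{s,t}(u)\big].$$
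By (4.4), the right-hand side is a contraction in $s$ with constant at most $1/4$. Consequently $s$, and then $\lambda$, are $C$-Lipschitz functions of $(v,u)$. The image of $ds\,d\lambda$ in $\mathcal A$ therefore has density at most $C$. For the remaining values of $t$, this image is Lebesgue measure, by (2.2). Integration in $t$ proves the claim.

*Step 3: the gain.* For a bounded function $m$ on $\mathbb T$, put
$$G(m)=\int_{\mathbb R}\delta(|\{m>\lambda\}|)\,d\lambda=\iint_{\mathbb T^2}(m(y)-m(y'))_+\,dy\,dy'.$$
Let $m=m_{s,t}$ and $\psi=\psi_{s,t}$. We integrate the inequality
$$(a+b)_+\le a_++b\,\mathbf 1_{\{a>0\}}+|b|\,\mathbf 1_{\{|a|\le|b|\}}$$
with $a=m(y)-m(y')$ and $b=\psi(y)-\psi(y')$.

Since $m$ is uniformly distributed and $\int\psi=0$, the first two terms contribute $1/6$ and $2\int\psi m$. For the third, consider the region where $|\psi(y)|\ge|\psi(y')|$. There $|b|\le2|\psi(y)|$, and the set of $y'$ with $|a|\le2|\psi(y)|$ has measure at most $4|\psi(y)|$. By symmetry, the third term contributes at most $16\|\psi\|_2^2$. Since $\kappa\le1/16$, we obtain
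$$G(\tilde m_{s,t})\le\tfrac16-\kappa\|Pm_{s,t}\|_2^2,\qquad\tfrac14\le t\le\tfrac34.$$

If $(z_i)$ is an orthonormal basis of $Z$, then
$$\int_{1/4}^{3/4}\!\int_{\mathbb T}\|Pm_{s,t}\|_2^2\,ds\,dt=\sum_i\sum_k|\hat z_i(k)|^2\int_{1/4}^{3/4}|\hat m_{0,t}(k)|^2\,dt\ge n\cdot cn^{-4}.$$
Here we used (4.3) and $\int_{1/4}^{3/4}\sin^2\pi kt\,dt\ge\frac14-\frac1{2\pi}$. It follows that
$$\int\delta\;d\mu=\int_{\mathcal A}\delta(t)\,G(\tilde m_{s,t})\,ds\,dt\le\tfrac1{36}-cn^{-3}.\tag{4.5}$$

Combining the three steps, we have
$$\begin{aligned}\frac1{36(1+\varepsilon)}&\le\int d\;d\mu&&\text{(by Theorem 4.1)}\\&\le\int\delta\;d\mu+C\|d-\delta\|_1&&\text{(by Step 2)}\\&\le\frac1{36}-cn^{-3}+C\varepsilon&&\text{(by (4.5) and (3.2)).}\end{aligned}$$
Since $1/(1+\varepsilon)\ge1-\varepsilon$, this yields $\varepsilon\ge cn^{-3}$. $\square$

**5. Duality model II.** We now construct norms by prescribing their dual balls. Let $\omega\in C^3[0,1]$ satisfy
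$$\omega(0)=0,\qquad\omega(1-r)=\omega(r),\qquad\omega\le\delta,\qquad-3\le\omega''\le-1,\qquad\int_0^1|\omega'''|\le1.\tag{5.1}$$
Then $\omega\ge\delta/2$, so $L=1/\int_0^1\omega$ lies in $[6,12]$. Call a function $g$ on $\mathbb T$ *admissible* if
$$g(v+r)-g(v)\le L\omega(r)\qquad\text{for all }(v,r)\in\mathcal A.$$
In that case $-g$ is also admissible, and $g$ is $L$-Lipschitz. Let $W$ be a finite-dimensional space of Lipschitz functions on $\mathbb T$ containing the constants. For $s\in\mathbb T$ and $0<t\le1/2$, consider the following problem:

(DII) Maximize $J_{s,t}(g)=\int_s^{s+t}g-t\int_{\mathbb T}g$ over admissible $g\in W$.

Note that $|J_{s,t}(g)|\le\min(\|g\|_1,\,2t\|g\|_\infty)$.

**LEMMA 5.1.** *If (DII) has a feasible solution of value at least $\omega(t)$ for all $s$ and all $t\in(0,1/2]$, then $\Lambda(X)\le L$ for some normed space $X$ of dimension $\dim W-1$.*

**PROOF.** Let $W_0$ consist of the functions in $W$ with mean zero. Give $X=W_0^*$ the norm $\|y\|=\sup\{y(g):g\in W_0\text{ admissible}\}$. This is a norm because the admissible functions form a bounded symmetric set that spans $W_0$. Define $x(u)(g)=\int_0^ug$, so that $\dot x(u)(g)=g(u)$. For $t\le1/2$,
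$$\|\dot x(s+t)-\dot x(s)\|\le L\omega(t)\le L\|x(s+t)-x(s)\|.$$
By periodicity, this covers all pairs of points. $\square$

Fix $s$ and $t\le1/2$, and write $m=m_{s,t}$ and $J=J_{s,t}$. Define $g_0$ on $\mathbb T$ by
$$g_0(s+tr)=Lt\,\omega(r),\qquad g_0(s-(1-t)r)=-L(1-t)\,\omega(r),\qquad0\le r\le1.\tag{5.2}$$
Then $g_0'=L\omega'(1-m)$ and $J(g_0)=\delta(t)$. By (5.1), the total variation of $g_0''$ on $\mathbb T$, including its two jumps, is at most $C/t$. Its variation on the open long arc from $s+t$ to $s+1$ is at most $C$.

We need approximations of $g_0$ that are admissible. The slope rule in the next lemma is modeled on the minmod limiter of finite volume methods [7].

**LEMMA 5.2.** *Partition $\mathbb T$ into intervals, called cells. On each cell $Q$, let $g$ be the quadratic polynomial that agrees with $g_0$ at the endpoints and has $g''=\sigma_Q$, where $\sigma_Q$ is the number of least modulus in the closed convex hull of the values of $g_0''$ inside $Q$. Then $g$ is admissible, and on $Q$,*
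$$|g'-g_0'|\le|Q|\operatorname{osc}_Qg_0'',\qquad|g-g_0|\le|Q|^2\operatorname{osc}_Qg_0''.\tag{5.3}$$
*The piecewise linear interpolant of $g_0$ is admissible as well.*

**PROOF.** The function $g_0'-g'$ has mean zero on $Q$, and $|g_0''-g''|\le\operatorname{osc}_Qg_0''$. This gives (5.3).

Fix $\lambda\in\mathbb R$ and let $Q_\lambda=Q\cap\{g'>\lambda\}$. If $\sigma_Q>0$, then $Q_\lambda$ is a terminal subinterval of $Q$ and $g_0'-g'$ is nondecreasing, so $\int_{Q_\lambda}(g_0'-g')\ge0$. The case $\sigma_Q<0$ is symmetric. If $g''=0$ on $Q$, then $Q_\lambda$ is empty or all of $Q$, and the integral vanishes. Summing over the cells, we obtain $\int(g'-\lambda)_+\le\int(g_0'-\lambda)_+$ for both interpolants.

Let $I$ be an arc of length $r$, and take $\lambda=L\omega'(r)$. Since $m$ is uniformly distributed and $\omega'$ is decreasing,
$$\int_Ig'\le\lambda r+\int_{\mathbb T}(g_0'-\lambda)_+=L\omega(r).\qquad\square$$

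The constraints have room to spare away from the short arc.

**LEMMA 5.3.** *If $u\in\mathbb T$ has distance at least $\rho>0$ from $[s,s+t]$, then for $0<r<1$,*
$$L\omega(r)-\big(g_0(u)-g_0(u-r)\big)\ge\tfrac14\rho\min(r,1-r,\rho).\tag{5.4}$$

**PROOF.** Let $I$ be the arc from $u-r$ to $u$, and let $I^*=\{m>1-r\}$. Both have length $r$, and $\int_{I^*}g_0'=L\omega(r)$. The left side of (5.4) therefore equals
$$\int_{I\triangle I^*}|g_0'-L\omega'(r)|\ge\int_{I\triangle I^*}|m-(1-r)|.$$
The function $m$ increases within distance $\rho$ of $u$, and $\rho\le m(u)\le1-\rho$.

If $r\le\rho/2$, then $m\le1-\rho$ on $I$, so the last integral is at least $\rho r/2$. If $1-r\le\rho/2$, then $m\ge\rho$ off $I$, so it is at least $\rho(1-r)/2$. In the remaining case, the right endpoints of $I$ and $I^*$ are at distance at least $\rho$, so $|I\triangle I^*|\ge2\min(\rho,r,1-r)\ge\rho$. Since $m$ is uniformly distributed, the integral is then at least $\rho^2/4$. $\square$

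Approximation on a uniform partition alone would lead to the bound $6+Cn^{-3}\log n$. To remove the logarithm, we refine the partition near $s$ and $s+t$. The refinement is repeated periodically so that it costs few dimensions, and Lemma 5.3 absorbs the unwanted copies.

**THEOREM 5.4.** *For every $n\ge2$, $\Lambda_n\le6+Cn^{-3}$.*

**PROOF.** Let $N$ be a power of $2$, and put $h=1/N$ and $H=Bh$. The absolute constant $B\ge2$ will be fixed in Step 4, and the constants $c,C$ in Steps 1–3 do not depend on it. We assume that $N\ge B$.

*Step 1: the data.* Let $\omega=\delta-e$, where
$$e(r)=\gamma\,\delta(r)\left[\frac{H^3}{(\delta(r)+H)^{3/2}}+\frac{H^{7/2}}{(\delta(r)+H)^{5/2}}\right].$$
Differentiation gives
$$|e^{(j)}(r)|\le C\gamma H^3(\delta(r)+H)^{-1-j},\qquad0\le j\le3.$$
Hence (5.1) holds for a small absolute constant $\gamma>0$, which we now fix. Moreover,
$$\int_0^1e\le CH^3,\qquad\int_a^{1-a}|\omega'''|\le\frac{CH}{a}\quad(0<a\le\tfrac12),\tag{5.5}$$
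and for $t\le1/2$,
$$e(t)\ge cHt\quad\text{if }t\le H,\qquad e(t)\ge cH^3\big(t^{-1/2}+H^{1/2}t^{-3/2}\big)\quad\text{if }t\ge H.\tag{5.6}$$

For each $k=1,2,4,\dots$ with $k^2\le N$, let $W_k$ be the space of continuous functions of period $k^{-2}$ that are piecewise quadratic with nodes in $(h/k)\mathbb Z$. It has dimension $2N/k$. Thus $W=\sum_kW_k$ has dimension at most $4N$.

Fix $s$ and $t\le1/2$. We seek an admissible $g\in W$ with $J(g_0-g)\le e(t)$. Let $g_1\in W_1$ be the quadratic interpolant of Lemma 5.2 for the nodes $h\mathbb Z$. Both $g_0$ and $g_1$ are $12$-Lipschitz, so $\|g_0-g_1\|_\infty\le Ch$. Together with (5.3), this gives
$$J(g_0-g_1)\le C\min(ht,\,h^3/t).\tag{5.7}$$

*Step 2: a refined feasible solution.* Suppose that $t\ge H$. Let $k\ge2$ be a power of $2$ with $k^2t\le1/8$; then $k^2\le N$. Subdivide into $k$ equal parts each cell at distance less than $h$ from $\{s,s+t\}$. Let $g_2$ be the admissible quadratic interpolant for the new partition.

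The difference $q=g_2-g_1$ is supported in the subdivided cells. Let $b\in W_1$ be piecewise linear, equal to $\|q\|_\infty$ at the endpoints of those cells and to zero at the other points of $h\mathbb Z$. Then $q+b\ge0$, and $q+b$ is supported within $3h$ of $\{s,s+t\}$. Put
$$R=\sum_{i=1}^{k^2-1}(q+b)(\cdot-ik^{-2}),\qquad g=g_2+R.$$
The function $g$ belongs to $W$, because
$$g=g_1+\sum_{i=1}^{k^2-1}b(\cdot-ik^{-2})+\sum_{i=0}^{k^2-1}q(\cdot-ik^{-2})\in W_1+W_k.$$

Since $h\le t\le1/(8k^2)$, the summands of $R$ have disjoint supports, all at distance at least $\rho=1/(2k^2)$ from $[s,s+t]$. By (5.3), each of $q$, $b$, $R$, and $g-g_0$ is bounded by $Ch^2/t$ and has Lipschitz constant at most $Ch/t$. Hence there is an absolute constant $C_1\ge1$ such that the increment of $g-g_0$ over any arc of length $r$ is at most
$$C_1(h/t)\min(r,1-r,h).\tag{5.8}$$

Assume in addition that $k^2\le t/(8C_1h)$. We claim that $g$ is admissible. Consider an arc from $u-r$ to $u$. If $R(u)=0$, then, since $R\ge0$,
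$$g(u)-g(u-r)\le g_2(u)-g_2(u-r)\le L\omega(r).$$
If $R(u)>0$, then Lemma 5.3 applies. Because $C_1h/t\le\rho/4$ and $h\le\rho$, the right side of (5.4) is at least (5.8). This proves the claim.

*Step 3: its value.* We estimate $\|g_0-g_2\|_1$ by (5.3). The cells of length $h/k$ contribute at most $Ch^3/(k^3t)$. The other cells in the long arc contribute at most $Ch^3$. The other cells in the short arc lie in $[s+h,s+t-h]$, so by (5.5) they contribute at most
$$\frac{Lh^3}{t}\int_{h/t}^{1-h/t}|\omega'''|\le CBh^3.$$
Finally, $R$ vanishes on the short arc, so $|J(R)|=t\int R\le Ck^2h^3$. Therefore
$$J(g_0-g)\le Ch^3\Big(\frac1{k^3t}+k^2+B\Big).\tag{5.9}$$

Let $\Theta=\min(1/t,\,t/h)\ge1$. If $\Theta\ge256C_1$, take for $k$ the largest power of $2$ with $k^5\le\Theta/(8C_1)$. All the requirements of Step 2 are met, and
$$k^2\le\frac1{k^3t}\le\frac{C\Theta^{-1/2}}{t}.$$
If $\Theta<256C_1$, take $g=g_1$ and use (5.7). Since $\Theta^{-1/2}\le t^{1/2}+(h/t)^{1/2}$, in either case we have an admissible $g\in W$ with
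$$J(g_0-g)\le CBh^3\big(t^{-1/2}+h^{1/2}t^{-3/2}\big),\qquad t\ge H.\tag{5.10}$$

*Step 4: conclusion.* For $t\le H$, (5.6) and (5.7) give $J(g_0-g_1)\le CB^{-1}e(t)$. For $t\ge H$, (5.6) and (5.10) give $J(g_0-g)\le CB^{-2}e(t)$. Fix $B$ so large that both factors are at most one. Then (DII) always has a feasible solution of value at least $\delta(t)-e(t)=\omega(t)$. By Lemma 5.1 and (5.5),
$$\Lambda_{4N}\le L=6+6L\int_0^1e\le6+CN^{-3}.$$
Since $\Lambda_n$ is nonincreasing and $\Lambda_2\le2\pi$, the theorem follows. $\square$

**COROLLARY 5.5.** *Let $\lambda_m$ be the best constant in $TL\ge\lambda_m$ for Lipschitz fields defined on all of $\ell_\infty^m$. Then $\lambda_m>6$ and $\lambda_m\to6$. In particular, $6<\lambda_m<2\pi$ for all large $m$.*

**PROOF.** The lower bound follows from Theorem 4.2. Each space constructed in Theorem 5.4 embeds linearly into $\ell_\infty^m$ with distortion tending to one as $m\to\infty$. A Lipschitz map from a subset of $\ell_\infty^m$ into $\ell_\infty^m$ extends, coordinate by coordinate, with the same Lipschitz constant. $\square$

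**6. Infinite-dimensional spaces.** The optimality conditions of Section 3 and the feasible solutions of (DII) together identify the spaces in which every equivalent norm improves on the constant $6$.

**THEOREM 6.1.** *A real Banach space $X$ is superreflexive if and only if $\Lambda(X,\|\cdot\|')>6$ for every equivalent norm $\|\cdot\|'$ on $X$.*

**PROOF.** Suppose first that $\Lambda(X)=6$ for some equivalent norm, and work in that norm. Take $x_j$ and $f_{j,s}$ as in Theorem 3.2. Given $k$, put $h=1/(4k)$ and
$$z_i=\frac{\dot x_j(ih)-\dot x_j((i-1)h)}{6h},\qquad1\le i\le k.$$
By (3.3), $\limsup_j\|z_i\|\le\delta(h)/h<1$, and for $1\le l<k$,
$$f_{j,lh}(z_i)\to\frac{\delta(|i-1-l|h)-\delta(|i-l|h)}{h}.$$
Since $\delta'\ge1/2$ on $[0,1/4]$, this limit is at least $1/2$ for $i\le l$ and at most $-1/2$ for $i>l$. For large $j$, the vectors $z_i$ satisfy Theorem 2.2(b) with $\theta=1/2$. Thus $X$ is not superreflexive.

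Conversely, suppose that $X$ is not superreflexive. We first construct, for each $k\ge1$, vectors $z^k_1,\dots,z^k_k$ and functionals $f^k_1,\dots,f^k_k$ such that
$$\|z^k_j\|\le1,\qquad\|f^k_i\|\le3,\qquad f^k_i(z^k_j)=\tfrac12\mathbf 1_{\{i\le j\}},\qquad f^l_i(z^k_j)=0\quad(l\ne k).\tag{6.1}$$
We use Mazur's method. Let $E$ be the span of the vectors already chosen. Take finitely many norm-one functionals that norm $E$ within a factor $2$. Let $Y$ be the intersection of their kernels with the kernels of all $f^l_i$ already chosen. Then $\|y\|\le3\|y+z\|$ for $y\in Y$ and $z\in E$. The space $Y$ has finite codimension, so it is not superreflexive. Apply Theorem 2.2(c) in $Y$, extend the functionals by zero on $E$, and then extend them to $X$ by the Hahn–Banach theorem. This gives (6.1).

Fix $k>48$, and let $\bar z^k$ be the average of the $z^k_j$. Let $x_k$ be a periodic $C^1$ curve with $\ddot x_k=z^k_j-\bar z^k$ on $((j-1)/k,\,j/k)$. Then
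$$\|\dot x_k(v+r)-\dot x_k(v)\|\le2\min(r,1-r)\le4\delta(r).\tag{6.2}$$

For $s\in\mathbb T$ and $0<t\le1/2$, take $g_0$ from (5.2) with $\omega=\delta$ and $L=6$. Let $g$ be its piecewise linear interpolant at the nodes $j/k$. Denote the slopes of $g$ by $w_1,\dots,w_k$, and put $w_0=0$. These slopes are cell averages of $g_0'=6(2m_{s,t}-1)$, so $\sum_jw_j=0$ and $\sum_j|w_j-w_{j-1}|\le30$. The functional
$$F^k_{s,t}=2\sum_{i=1}^k(w_i-w_{i-1})f^k_i$$
has norm at most $180$ and takes the value $w_j$ at $z^k_j$. Hence $F^k_{s,t}\circ\dot x_k=g-\int g$. By Lemma 5.2 and the bound $\|g-g_0\|_\infty\le12/k$,
$$\begin{aligned}\big|F^k_{s,t}\big(\dot x_k(v+r)-\dot x_k(v)\big)\big|&\le6\delta(r),\\F^k_{s,t}\big(x_k(s+t)-x_k(s)\big)=J_{s,t}(g)&\ge(1-48/k)\,\delta(t).\end{aligned}\tag{6.3}$$

Define an equivalent norm by
$$\|y\|'=\max\Big(\|y\|,\ \sup_{k,s,t}|F^k_{s,t}(y)|\Big).$$
By (6.1), the functionals $F^l_{s,t}$ with $l\ne k$ vanish on the increments of $\dot x_k$. Thus (6.2) and (6.3) give $\varphi(x_k)\le6/(1-48/k)$ in the new norm. Letting $k\to\infty$, we obtain $\Lambda(X,\|\cdot\|')=6$. $\square$

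In particular, $\Lambda>6$ for every $L^p$ space and every Schatten class with $1<p<\infty$, under any equivalent norm.

**7. Problems containing planar or nearly quadratic norms.** We close with two special cases of (P) in which Yorke's bound remains valid.

**THEOREM 7.1.** *Every two-dimensional normed space satisfies $\Lambda(X)\ge2\pi$. Thus $\Lambda_2=2\pi$.*

**PROOF.** By Lemma 2.1, we may assume that $x$ is a smooth embedded curve, bounding a domain $\Omega\subset\mathbb R^2$. Put
$$M=\int_0^1\dot x\dot x^T\,du,\qquad A\xi=\int_0^1\det(\xi,\dot x)\,\dot x\,du,$$
so that $\det A=\det M$. Let $\xi$ be a Euclidean unit vector. Almost every line parallel to $\xi$ meets $\Omega$ in finitely many segments. Up to sign, $A\xi$ is the integral over these lines of the sum of the differences of $\dot x$ between the endpoints of the segments. Hence $\|A\xi\|\le\varphi(x)|\Omega|\,\|\xi\|$, and so $(\det M)^{1/2}\le\varphi(x)|\Omega|$.

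An area-preserving linear map makes $M$ a multiple of the identity. The isoperimetric inequality then gives $4\pi|\Omega|\le\operatorname{tr}M=2(\det M)^{1/2}$. Therefore $\varphi(x)\ge2\pi$. Equality holds for the Euclidean circle. $\square$

Call a norm *$\kappa$-pinched* if there is an equivalent Hilbert norm $|\cdot|$ such that $\|\cdot\|^2-|\cdot|^2$ and $\kappa|\cdot|^2-\|\cdot\|^2$ are convex.

**THEOREM 7.2.** *If the norm of $X$ is $4$-pinched, then $\Lambda(X)\ge2\pi$. For every $\kappa>4$, there is a $\kappa$-pinched norm on $\mathbb R^4$ with $\Lambda<2\pi$. In particular, $\Lambda_4<2\pi$.*

**PROOF.** Rescale curves to have period $2\pi$. For $0<\alpha<\pi$, put
$$U(\theta,\alpha)=\frac{x(\theta+\alpha)-x(\theta-\alpha)}{2\sin\alpha},\qquad V=\partial_\theta U.$$
The objective value of the original curve is $2\pi\sup\|V\|/\|U\|$. The functions $\chi_k(\alpha)=\sin k\alpha/\sin\alpha$, $k\ge1$, form an orthonormal basis for the probability measure $d\nu=(2/\pi)\sin^2\alpha\,d\alpha$, and $\chi_1=1$. We have $U=\sum y_k\chi_k$ and $V=\sum y_k'\chi_k$, where
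$$y_k(\theta)=\frac1\pi\int_{-\pi}^{\pi}x(\theta+\alpha)\sin k\alpha\,d\alpha$$
is a pure harmonic of frequency $k$. For a $4$-pinched norm,
$$\begin{aligned}\iint\|U\|^2\,d\nu\,d\theta&\le\int\Big(\|y_1\|^2+4\sum_{k\ge2}|y_k|^2\Big)d\theta&&\text{(by Jensen's inequality)}\\&\le\int\Big(\|y_1'\|^2+\sum_{k\ge2}|y_k'|^2\Big)d\theta&&\text{(since }y_1'=y_1(\cdot+\tfrac\pi2)\text{ and }k^2\ge4)\\&\le\iint\|V\|^2\,d\nu\,d\theta&&\text{(by Jensen's inequality).}\end{aligned}$$
This proves the first assertion.

Now let $\kappa>4$, and choose $\beta\in(3/5,1)$ with $(1+\beta)/(1-\beta)<\kappa$. Write points of $\mathbb C^2$ as $(z,w)$, with $z=re^{i\vartheta}$ and $w=re^{2i\vartheta}(\xi+i\eta)$ when $z\ne0$. Let $\zeta$ be a smooth function with values in $[0,1]$, equal to $0$ on $[-\infty,1]$ and to $1$ on $[2,\infty]$. Put
$$F=|z|^2+|w|^2+r^2\big[\beta(\xi^2-\eta^2)+a(\eta\sin\vartheta-2\xi\cos\vartheta)\big]\,\zeta\Big(\frac1M\log\frac{|z|}{|w|}\Big)+a'\operatorname{Re}z^2.$$
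This function is even, homogeneous of degree two, and smooth off the origin.

On the support of the cutoff we have $|w|\le e^{-M}|z|$, and the $j$th $w$-derivatives of the cutoff are $O(M^{-1}|w|^{-j})$. Also, $r^2(\xi^2-\eta^2)=\operatorname{Re}(w^2e^{-4i\vartheta})$ is a quadratic form in $w$ with eigenvalues $\pm1$. Hence, for $a=a'=0$, the eigenvalues of $\frac12D^2F$ lie within $O(1/M)$ of $[1-\beta,1+\beta]$. Fix $M$ large and then $a>0$ small. For all sufficiently small $a'$, the function $F^{1/2}$ is a $\kappa$-pinched norm.

Take the curve $x(u)=-i\,(e^{iu},\ \varepsilon e^{2iu}+\tau e^{3iu})$, where $5a\tau=(5\beta-3)\varepsilon^2$, and set $a'=3a\tau/2$. Then
$$U=\big(e^{i\theta},\ \varepsilon\chi_2e^{2i\theta}+\tau\chi_3e^{3i\theta}\big).$$
For small $\varepsilon$, the cutoff equals one at $U$ and at $V$. Substitution gives, uniformly in $(\theta,\alpha)$,
$$F(V)-F(U)=-(5\beta-3)\varepsilon^2\chi_2^2+a\tau\chi_3(2-3\cos2\theta)-2a'\cos2\theta+O(\varepsilon^3).$$
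Since $\chi_3=\chi_2^2-1$, the right side equals
$$-3a\tau\chi_2^2(1+\cos2\theta)-2a\tau+O(\varepsilon^3),$$
which is at most $-a\tau$ for small $\varepsilon>0$. As $F(U)$ is bounded, $\sup F(V)/F(U)<1$. $\square$

The value of $\Lambda_3$ remains undetermined. So does the exact order in (1.4) when the vector fields are required to be defined on the whole space.
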